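# More Data Hurt, One Column at a Time: An Elementary Proof of the Central Limit Theorems for Least Squares Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xie and Wang showed that the prediction risk of the high-dimensional least squares estimator is asymptotically normal. This paper gives a self-contained proof under the same fourth moment assumption. Adding one column at a time expresses the variance term as an explicit product, to which the martingale central limit theorem applies. No theorem of random matrix theory is used. The same computation shows that their variance formula for a nonrandom coefficient vector lacks a kurtosis term, and supplies that term.

## 1 Introduction

A larger training set can make the min-norm least squares estimator predict worse. With $n$ observations and $p$ features, Hastie et al. (2022) computed the limit of the risk as $p/n\to c$, and this limit blows up at $c=1$. To compare two given sample sizes one also needs the fluctuations around the limit. Li, Xie and Wang (2020), cited below as LXW, describe them in five central limit theorems (CLTs). They single out their Theorems 4.2 and 4.5 as the basis for the "more data hurt" phenomenon.

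Their proof imports the CLT for linear spectral statistics, the Bai–Yin theorem on the smallest eigenvalue, and CLTs for eigenvectors and quadratic forms. The constants are then extracted from single and double contour integrals.

We replace this machinery by one identity. Let $Z$ have independent columns, let $P$ project onto the orthogonal complement of their span, and let $G=(ZZ^\top)^+$. Appending a column $z$ outside that span increases $\operatorname{Tr}G$ by exactly
$$\frac{1+z^\top Gz}{z^\top Pz}.$$
Numerator and denominator are quadratic forms in a fresh random vector. The mean of the denominator is a known integer, and the mean of the numerator is $1+\operatorname{Tr}G$. The recursion therefore closes on the very quantity under study.

The results are as follows.

- Theorems 4.1, 4.2, 4.4 and 4.5 of LXW are proved in full, with their confidence intervals. The entries need only four moments, and may be discrete or asymmetric.
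- Beyond basic probability, the proof uses only the martingale CLT and Doob's inequality. It needs no Stieltjes transform, Marchenko–Pastur law or extreme eigenvalue theorem. The constants are integrals of rational functions over an interval.
- Theorem 4.3 of LXW, for a nonrandom coefficient vector, is false in the stated generality. We prove a corrected version for every such vector and determine exactly when the original formula holds.

## 2 Related work

**Double Descent.** Hastie et al. (2022) give the first order behavior of the risk, and Nakkiran (2019) discusses its non-monotonicity in the sample size. The second order results are due to LXW; our numbering and comments refer to their 2020 preprint. Li, Li and Wang (2026) treat the overparametrized variance term for a general covariance matrix. They use resolvents, and assume Gaussian kurtosis and more than four moments.

**Random Matrix Theory.** The variance term is a linear spectral statistic with test function $1/x$. The general CLT for such statistics is due to Bai and Silverstein (2004), and to Pan and Zhou (2008) for arbitrary kurtosis. Other proofs and extensions appear in Lytova and Pastur (2009), Shcherbina (2011) and Najim and Yao (2016). To our knowledge, all earlier derivations of the non-Gaussian risk CLT rest on a theorem of this kind, together with a bound such as that of Bai and Yin (1993) to keep the spectrum away from zero.

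The bias term is an eigenvector statistic. The CLT of Bai, Miao and Pan (2007) for such statistics assumes Gaussian kurtosis, while Pan and Zhou (2008) assume a delocalized vector instead. That a kurtosis term can appear otherwise is known; see Remark 1.2 of Pan and Zhou and, under stronger moment assumptions, Yang (2020).

**Sequential Methods.** Exposing columns one at a time is Girko's method of perpendiculars, used for log-determinants by Nguyen and Vu (2014) and Bao, Pan and Zhou (2015). The work closest to ours in method is Dörnemann and Dette (2022). They combine a QR decomposition with the martingale CLT to treat individual diagonal entries of an inverse sample covariance matrix. Cheng and Montanari (2024) follow a resolvent as samples are added, to approximate the ridge risk.

The pseudoinverse update used below is due to Greville (1960). The near constancy of the diagonal of $P$, which we reprove, is known from Anatolyev and Yaskov (2017). Our contribution is to derive the whole CLT from the product formula (A.6), with every auxiliary estimate coming from the same update.

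Section 3 fixes the model, Section 4 states the theorems, and Section 5 gives two examples. The proofs are in Appendices A–D.

## 3 Preliminaries

### 3.1 Problem, data and estimator

We observe
$$y_i=\beta^\top x_i+\epsilon_i,\qquad i=1,\dots,n.$$
The features $x_i\in\mathbb R^p$ are i.i.d. and centered, with covariance $\Sigma$. The errors are i.i.d. and centered, with variance $\sigma^2>0$. Features, errors and $\beta$ are mutually independent. If $X$ is the $n\times p$ matrix with rows $x_i^\top$, the min-norm estimator is $\hat\beta=(X^\top X)^+X^\top y$, where $+$ denotes the Moore–Penrose inverse.

### 3.2 Bias, variance and risk

For an independent test point $x_0$ distributed as $x_1$, the two risks are
$$R_X=\mathbb E\big[(x_0^\top(\hat\beta-\beta))^2\mid X\big],\qquad R_{X,\beta}=\mathbb E\big[(x_0^\top(\hat\beta-\beta))^2\mid X,\beta\big].$$
Let $\Pi$ be the orthogonal projection onto the kernel of $X$. Since $\hat\beta-\beta=-\Pi\beta+(X^\top X)^+X^\top\epsilon$,
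$$R_{X,\beta}=B+V,\qquad R_X=\mathbb E[B\mid X]+V,\tag{1}$$
where the bias and variance terms are
$$B=\beta^\top\Pi\Sigma\Pi\beta,\qquad V=\sigma^2\operatorname{Tr}\{(X^\top X)^+\Sigma\}.$$

## 4 Main Results

Two obstacles have to be overcome. The Gram matrix could be singular or nearly so. Also, for non-Gaussian data the variance of a quadratic form depends on the diagonal of its matrix, so eigenvalues alone are not enough. The one-column update handles both.

### 4.1 Assumptions and more notations

All limits are taken as $n,p\to\infty$ with $c_n=p/n\to c\in(0,\infty)$. We keep the labels of LXW.

- **(A)** $x_i=\Sigma^{1/2}\tilde x_i$, where the entries of the $\tilde x_i$ are independent copies of a fixed variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\nu_4<\infty$.
- **(B1)** $\Sigma$ is deterministic and positive definite.
- **(B2)** $\Sigma=I_p$.
- **(C1)** $\beta$ is deterministic and $\|\beta\|_2=r>0$.
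- **(C2)** $\beta\sim N_p(0,r^2I_p/p)$ with $r>0$.

In (B1), LXW also require a lower bound on the spectrum of $\Sigma$ and a limiting spectral distribution. Neither is needed here.

Put $\kappa=\nu_4-3$. Since $\kappa\ge-2$, all limiting variances below are positive. We write $Z_{\alpha/2}$ for the upper $\alpha/2$ standard normal quantile, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{diag}A$ for the vector of diagonal entries of $A$, and $\mathbf 1$ for the vector of ones.

### 4.2 Underparametrized asymptotics

**Theorem 4.1.** *Let (A) and (B1) hold and let $c<1$. Then*
$$p\Big(R_X-\frac{c_n\sigma^2}{1-c_n}\Big)\xrightarrow{d}N(\mu_c,\sigma_c^2),$$
*where*
$$\mu_c=\frac{c^2\sigma^2}{(1-c)^2}+\frac{\kappa c^2\sigma^2}{1-c},\qquad \sigma_c^2=\frac{2c^3\sigma^4}{(1-c)^4}+\frac{\kappa c^3\sigma^4}{(1-c)^2}.$$
*Hence the interval with endpoints $c_n\sigma^2/(1-c_n)+(\mu_c\pm Z_{\alpha/2}\sigma_c)/p$ contains $R_X$ with probability tending to $1-\alpha$.*

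**Theorem 4.2.** *Theorem 4.1 also holds with $R_{X,\beta}$ in place of $R_X$.*

### 4.3 Overparametrized asymptotics

For $c>1$ define
$$\bar R_n=\Big(1-\frac1{c_n}\Big)r^2+\frac{\sigma^2}{c_n-1},$$
$$\mu_{c,2}=\frac{c\sigma^2}{(c-1)^2}+\frac{\kappa\sigma^2}{c-1},\qquad \sigma_{c,2}^2=\frac{2c^3\sigma^4}{(c-1)^4}+\frac{\kappa c\sigma^4}{(c-1)^2}.$$
For $s\ge0$, let $J_\alpha(s)$ be the interval with endpoints
$$\bar R_n+\frac{\mu_{c,2}}p\pm Z_{\alpha/2}\Big(\frac{s^2}{p}+\frac{\sigma_{c,2}^2}{p^2}\Big)^{1/2}.$$
For $s>0$ this is the "practical version" of the interval in LXW.

**Theorem 4.3.** *Let (A), (B2) and (C1) hold and let $c>1$, so that $R_X=R_{X,\beta}$. Put*
$$\tau_p=\frac{\|\beta\|_4^4}{r^4},\qquad \sigma_{c,1}^2=r^4\Big\{\frac{2(c-1)}{c^2}+\kappa\tau_p\frac{(c-1)^2}{c^3}\Big\}.$$
*Then $\sqrt p\,(R_X-\bar R_n)/\sigma_{c,1}\xrightarrow{d}N(0,1)$, and $\mathbb P(R_X\in J_\alpha(\sigma_{c,1}))\to1-\alpha$.*

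**Remark 4.1.** LXW state this result without the term in $\kappa\tau_p$. Their formula is therefore correct exactly when $\nu_4=3$ or $\tau_p\to0$. The latter condition is equivalent to $\max_i|\beta_i|\to0$. These are the hypotheses of Bai, Miao and Pan (2007) and of Pan and Zhou (2008), respectively. Both are absent from the lemma in which LXW quote those papers.

**Theorem 4.4.** *Let (A), (B2) and (C2) hold and let $c>1$. Then*
$$p\,(R_X-\bar R_n)\xrightarrow{d}N(\mu_{c,2},\sigma_{c,2}^2),$$
*and $\mathbb P(R_X\in J_\alpha(0))\to1-\alpha$.*

**Theorem 4.5.** *Let (A), (B2) and (C2) hold and let $c>1$. Then*
$$\sqrt p\,(R_{X,\beta}-\bar R_n)\xrightarrow{d}N(0,\sigma_{c,3}^2),\qquad \sigma_{c,3}^2=2\Big(1-\frac1c\Big)r^4,$$
*and $\mathbb P(R_{X,\beta}\in J_\alpha(\sigma_{c,3}))\to1-\alpha$.*

## 5 Examples

Simulations can be found in LXW. We give two closed-form examples, which are not used in the proofs.

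**Example 1.** For Gaussian data with $n>p+3$, the inverse Wishart moments give
$$\mathbb EV=\frac{\sigma^2p}{n-p-1},\qquad \operatorname{Var}V=\frac{2\sigma^4p(n-1)}{(n-p)(n-p-1)^2(n-p-3)}.$$
Thus $p\{\mathbb EV-c_n\sigma^2/(1-c_n)\}\to c^2\sigma^2/(1-c)^2$ and $p^2\operatorname{Var}V\to2c^3\sigma^4/(1-c)^4$. This agrees with Theorem 4.1 for $\kappa=0$.

**Example 2.** Let the entries be random signs and let $\beta=re_1$. Then $\kappa=-2$ and $\tau_p=1$, so $\sigma_{c,1}^2=2(c-1)r^4/c^3$. This is smaller than the value in LXW by a factor $c$.

To see the reason, let $x$ be the first column of $X$ and $W=XX^\top-xx^\top$. When $W$ is invertible, $B=r^2/(1+x^\top W^{-1}x)$. The squared coordinates of $x$ equal one, so they add nothing to the fluctuation of this quadratic form.

## A Proof of Theorem 4.1 and Theorem 4.2

Both regimes reduce to one statement about a tall matrix. Let $z_0,\dots,z_{m-1}\in\mathbb R^N$ have independent entries distributed as $\xi$, where $m/N\to\rho\in(0,1)$. For $0\le k\le m$ put
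$$Z_k=(z_0,\dots,z_{k-1}),\qquad G_k=(Z_kZ_k^\top)^+,\qquad N_k=N-k,\qquad t_k=k/N.$$
Let $P_k$ be the projection onto the orthogonal complement of the columns of $Z_k$. Thus $G_0=0$, $P_0=I$ and $G_kP_k=0$.

**Proposition A.1.** *The matrix $Z_m$ has rank $m$ with probability tending to one, and*
$$N\Big(\operatorname{Tr}G_m-\frac m{N-m}\Big)\xrightarrow{d}\mathcal N\Big(\frac{\rho}{(1-\rho)^2}+\frac{\kappa\rho}{1-\rho},\ \frac{2\rho}{(1-\rho)^4}+\frac{\kappa\rho}{(1-\rho)^2}\Big).$$

In the appendices $\mathcal N$ denotes the normal law, and $\mathbb E_k$ denotes expectation given $Z_k$. Unmarked sums and maxima run over $0\le k<m$. The letter $C$ denotes constants independent of $k$ and $N$. We take $N$ large, so that $N_k\ge N/C$ for all $k\le m$.

### A.1 Two martingale lemmas

For symmetric $A$ put $q_k(A)=z_k^\top Az_k-\operatorname{Tr}A$. If $A$ and $A'$ are functions of $Z_k$, expanding the product gives
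$$\mathbb E_k\,q_k(A)q_k(A')=2\operatorname{Tr}(AA')+\kappa\,\langle\operatorname{diag}A,\operatorname{diag}A'\rangle.\tag{A.1}$$
In particular, $\mathbb E_kq_k(A)^2\le C\|A\|_F^2$. Taking $A=hh^\top$ gives $\mathbb E_k(h^\top z_k)^4\le C\|h\|_2^4$.

Real and vector martingale differences $D_i$ satisfy, respectively, the standard inequalities
$$\Big\|\sum_iD_i\Big\|_{L^4}^2\le3\sum_i\|D_i\|_{L^4}^2,\qquad \mathbb E\Big\|\sum_iD_i\Big\|_4^2\le3\sum_i\mathbb E\|D_i\|_4^2\tag{A.2}$$
(compare Pinelis, 1994). Indeed, in any $L^4$ space, Cauchy–Schwarz bounds the second derivative of $s\mapsto\|x+sh\|^2$ by $6\|h\|^2$. Hence $\|x+h\|^2\le\|x\|^2+2\|x\|^{-2}\int x^3h+3\|h\|^2$ for $x\ne0$. When $x$ is a partial sum and $h$ is the next difference, the middle term has mean zero, and (A.2) follows by induction.

Call an array $\zeta_k=q_k(A_k)$ **regular** if each $A_k$ is a bounded symmetric matrix function of $Z_k$ and $\max_k\|A_k\|_F=O_P(N^{-1/2})$.

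**Lemma A.1.** *Let $(\zeta_k)$ and $(\zeta_k')$ be regular. Then:*

1. *$\sum\zeta_k^2=O_P(1)$ and $\max|\zeta_k|=o_P(1)$.*
2. *$\sum(\zeta_k\zeta_k'-\mathbb E_k\zeta_k\zeta_k')=o_P(1)$.*
3. *If $\sum\mathbb E_k\zeta_k^2$ tends in probability to a constant $s^2>0$, then $\sum\zeta_k\xrightarrow{d}\mathcal N(0,s^2)$.*

*Proof.* We first show that the variables $q_0(A)^2$, over all $N$ and all deterministic $A$ with $\|A\|_F\le1$, are uniformly integrable. Given $\delta>0$, write $\xi^2-1=f(\xi)+g(\xi)$ with both terms centered, $f$ bounded and $\mathbb Eg(\xi)^2\le\delta^2$. If $\xi_i$ are the entries of $z_0$, then
$$q_0(A)=\Big[2\sum_i\xi_i\sum_{j<i}A_{ij}\xi_j+\sum_iA_{ii}f(\xi_i)\Big]+\sum_iA_{ii}g(\xi_i).$$
By (A.2), applied twice to the double sum, the bracket has $L^4$ norm at most $C_\delta$. The last sum has $L^2$ norm at most $\delta$. This proves uniform integrability, that is,
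$$\psi(x):=\sup_{N,\ \|A\|_F\le1}\mathbb E\big[q_0(A)^2;\,|q_0(A)|>x\big]\to0\qquad(x\to\infty).$$

Let $L=N\max\|A_k\|_F^2=O_P(1)$. For every $\varepsilon>0$,
$$\sum\mathbb E_k\big[\zeta_k^2;\,|\zeta_k|>\varepsilon\big]\le L\,\psi\big(\varepsilon\sqrt{N/L}\big)=o_P(1).\tag{A.3}$$
The martingale CLT (Hall and Heyde, 1980, Corollary 3.1) states that square integrable martingale differences satisfying this conditional Lindeberg condition and $\sum\mathbb E_k\zeta_k^2\to s^2$ in probability have $\sum\zeta_k\xrightarrow{d}\mathcal N(0,s^2)$. This gives part 3.

For parts 1 and 2, replace $A_k$ by zero whenever $N\|A_k\|_F^2>K$, and do the same for $A_k'$. For large $K$, this changes the arrays and their conditional moments only on an event of small probability. We may therefore assume $L\le K$ for both arrays. Then $\mathbb E\sum\zeta_k^2\le CK$, and taking expectations in (A.3) gives $\mathbb P(\max|\zeta_k|>\varepsilon)\to0$.

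Finally, the variables $N\zeta_k\zeta_k'$ are now uniformly integrable. Split each into a part bounded by $M_\delta$ and a part with $L^1$ norm at most $\delta$. By orthogonality of martingale differences, the sum in part 2 has $L^1$ norm at most $M_\delta N^{-1/2}+2\delta$. $\square$

**Lemma A.2.** *Let $Y_k$ be a vector function of $Z_{k+1}$, let $\lambda_k$ be real random variables, and let $\|\cdot\|$ be the $\ell^2$ or $\ell^4$ norm. If $\sum\mathbb E_k\|Y_k\|^2=o_P(1)$ and $\sum(\lambda_k-1)^2=O_P(1)$, then*
$$\max_{j\le m}\Big\|\sum_{k<j}(\lambda_kY_k-\mathbb E_kY_k)\Big\|=o_P(1).$$

*Proof.* Choose numbers $\delta_N\to0$ with $\mathbb P(\sum\mathbb E_k\|Y_k\|^2>\delta_N)\to0$. Replace $Y_k$ by zero whenever $\sum_{i\le k}\mathbb E_i\|Y_i\|^2>\delta_N$, a condition determined by $Z_k$. With probability tending to one nothing changes, and now $\mathbb E\sum\|Y_k\|^2\le\delta_N$.

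The martingale $\sum_{k<j}(Y_k-\mathbb E_kY_k)$ is uniformly $o_P(1)$ by Doob's inequality, together with orthogonality for $\ell^2$ or (A.2) for $\ell^4$. Also $\sum|\lambda_k-1|\,\|Y_k\|=o_P(1)$ by Cauchy–Schwarz. $\square$

### A.2 Adding one column

Define
$$U_k=1+\operatorname{Tr}G_k,\qquad S_k=\operatorname{Tr}G_k^2,\qquad w_k=P_kz_k,\qquad v_k=G_kz_k,$$
$$a_k=q_k(P_k/N_k),\qquad b_k=q_k(G_k/U_k).$$
Let $\Omega_j$ be the event that $|a_k|\le1/2$ for all $k<j$. Since $\|P_k\|_F\le\sqrt N$, the array $(a_k)$ is regular. Hence $\mathbb P(\Omega_m)\to1$ by Lemma A.1.

If $Z_k$ has rank $k$, then $\operatorname{Tr}P_k=N_k$, so $\|w_k\|_2^2=N_k(1+a_k)$. This is positive when $|a_k|\le1/2$. By induction, $Z_j$ has rank $j$ on $\Omega_j$, which proves the first claim of Proposition A.1.

Put $\theta_k=1/(1+a_k)$ if $|a_k|\le1/2$, and $\theta_k=1$ otherwise. Then $0<\theta_k\le2$ and $|\theta_k-1|\le2|a_k|$.

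On $\Omega_{k+1}$, Greville's formula reads
$$Z_{k+1}^+=\begin{pmatrix}Z_k^+\big(I-z_kw_k^\top/\|w_k\|_2^2\big)\\[2pt] w_k^\top/\|w_k\|_2^2\end{pmatrix}.$$
To verify it, note that the right side is a left inverse of $Z_{k+1}$ whose rows lie in the column space of $Z_{k+1}$. Since $G_k=(Z_k^+)^\top Z_k^+$, we obtain
$$P_{k+1}=P_k-\frac{\theta_k}{N_k}w_kw_k^\top,\qquad G_{k+1}=G_k+\frac{\theta_k}{N_k}\big(\Delta_kw_kw_k^\top-v_kw_k^\top-w_kv_k^\top\big),\tag{A.4}$$
where
$$\Delta_k=\frac{1+z_k^\top G_kz_k}{\|w_k\|_2^2}=\frac{\theta_k(1+b_k)U_k}{N_k}>0.$$
We have $G_kw_k=0$ and $v_k\perp w_k$. Taking the trace and the squared Frobenius norm of $G_{k+1}$ therefore gives
$$U_{k+1}=U_k+\Delta_k,\qquad S_{k+1}=S_k+\frac{2\theta_k}{N_k}\|v_k\|_2^2+\Delta_k^2.\tag{A.5}$$
The first identity can be rewritten as
$$\frac{(N_{k+1}+1)U_{k+1}}{(N_k+1)U_k}=\frac{N_k+\theta_k(1+b_k)}{N_k+1}=1+\frac{\theta_k(b_k-a_k)}{N_k+1}.$$
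Multiplying over $k$ gives the product formula. On $\Omega_m$, for all $j\le m$,
$$\boxed{\ \frac{N_j+1}{N+1}\,U_j=\prod_{k<j}\Big(1+\frac{\theta_k\zeta_k}{N}\Big),\qquad \zeta_k=\frac{N}{N_k+1}(b_k-a_k).\ }\tag{A.6}$$
The first identity in (A.4) also telescopes. On $\Omega_m$,
$$\frac{P_j}{N_j}-\frac IN=-\sum_{k<j}\frac{\theta_kw_kw_k^\top-P_k}{N_kN_{k+1}},\qquad\text{where }P_k=\mathbb E_kw_kw_k^\top.\tag{A.7}$$

### A.3 First order estimates

To apply (A.1) to $a_k$ and $b_k$, we need four quantities, and only to first order.

**Lemma A.3.** *The array $(b_k)$ is regular. Uniformly in $k\le m$,*
$$U_k=\frac1{1-t_k}+o_P(1),\qquad NS_k=\frac{t_k}{(1-t_k)^3}+o_P(1),$$
$$\Big\|\operatorname{diag}\frac{P_k}{N_k}-\frac{\mathbf 1}N\Big\|_2=o_P(N^{-1/2}),\qquad \Big\|\operatorname{diag}\frac{G_k}{U_k}-\frac{t_k\mathbf 1}N\Big\|_2=o_P(N^{-1/2}).$$

*Proof.* **Regularity.** Put $s_k=S_k/U_k^2=\|G_k/U_k\|_F^2$. Since $G_k$ is positive semidefinite, $s_k\le1$, and so $\mathbb E_k(1+b_k)^2\le C$. Also $\mathbb E_kb_k=0$ and $\mathbb E_k\|v_k\|_2^2=S_k$. On $\Omega_{k+1}$, (A.5) and $U_{k+1}\ge U_k$ give
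$$U_{k+1}\le U_k\Big(1+\frac{C(1+b_k)}N\Big),\qquad s_{k+1}\le s_k+\frac{C\|v_k\|_2^2}{NU_k^2}+\frac{C(1+b_k)^2}{N^2}.$$
The right sides are nonnegative, and the larger event $\Omega_k$ is determined by $Z_k$. Hence
$$\mathbb E[U_{k+1};\Omega_{k+1}]\le\Big(1+\frac CN\Big)\mathbb E[U_k;\Omega_k],\qquad \mathbb E[s_{k+1};\Omega_{k+1}]\le\Big(1+\frac CN\Big)\mathbb E[s_k;\Omega_k]+\frac C{N^2}.$$
Iterating from $U_0=1$ and $s_0=0$ gives $U_m=O_P(1)$ and $s_m=O_P(1/N)$. On $\Omega_m$ the sequence $S_k$ increases, so
$$\max s_k\le\max S_k\le U_m^2s_m=O_P(1/N).$$
Thus $(b_k)$ and $(\zeta_k)$ are regular.

From now on we use the identities of Section A.2 freely, since $\mathbb P(\Omega_m)\to1$. Each multiplier $\lambda_k$ below satisfies $|\lambda_k-1|\le C(|a_k|+|b_k|+1/N)$. By Lemma A.1 it therefore meets the hypothesis of Lemma A.2.

**The trace.** By Cauchy–Schwarz, $\sum|\theta_k\zeta_k|/N=O_P(N^{-1/2})$. The products in (A.6) thus tend to one uniformly in $j$, which gives the estimate for $U_k$.

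**The trace of the square.** Put $W_k=N_k(N_k+1)S_k/N$ and $\lambda_k=\theta_k(1-1/N_k)$. By (A.5),
$$W_{k+1}-W_k=\frac{2N_k}N\big(\lambda_k\|v_k\|_2^2-S_k\big)+\frac{N_k(N_k-1)}N\Delta_k^2.$$
By (A.1), $\mathbb E_k\|v_k\|_2^4\le CS_k^2=O_P(N^{-2})$ uniformly in $k$. Lemma A.2 with $Y_k=2N_k\|v_k\|_2^2/N$ shows that the partial sums of the first term are uniformly $o_P(1)$. The second term equals $N^{-1}\{(1-t_k)^{-2}+o_P(1)\}$, uniformly in $k$. Hence
$$W_j=\int_0^{t_j}\frac{dt}{(1-t)^2}+o_P(1)=\frac{t_j}{1-t_j}+o_P(1),$$
which is the estimate for $S_j$.

**The diagonal of $P_k$.** The rows of $P_k$ have length at most one, so every entry of $w_k$ has conditional fourth moment at most $C$. Thus $\mathbb E_k\|\operatorname{diag}(w_kw_k^\top)\|_2^2\le CN$. Take diagonals in (A.7) and apply Lemma A.2 with
$$Y_k=\frac{\sqrt N\operatorname{diag}(w_kw_k^\top)}{N_kN_{k+1}},\qquad \lambda_k=\theta_k.$$
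Here $\mathbb E_k\|Y_k\|_2^2\le CN^{-2}$, and the third estimate follows.

**The diagonal of $G_k$.** We have $\mathbb E_kv_kw_k^\top=G_kP_k=0$. By Cauchy–Schwarz,
$$\mathbb E_k\|\operatorname{diag}(v_kw_k^\top)\|_2^2\le C\sum_i(G_k^2)_{ii}=CS_k.$$
Sum the second identity in (A.4), and apply Lemma A.2 to the two pairs
$$(Y_k,\lambda_k)=\Big(\frac{\sqrt N}{N_k}\operatorname{diag}(v_kw_k^\top),\ \theta_k\Big),\qquad \Big(\frac{\sqrt N\,U_k}{N_k^2}\operatorname{diag}(w_kw_k^\top),\ \theta_k^2(1+b_k)\Big).$$
In both cases $\mathbb E_k\|Y_k\|_2^2=O_P(N^{-2})$ uniformly in $k$. With errors measured in $\ell^2$, uniformly in $j$, we get
$$\operatorname{diag}G_j=\sum_{k<j}\frac{U_k}{N_k}\operatorname{diag}\frac{P_k}{N_k}+o_P(N^{-1/2})=\frac{t_j}{1-t_j}\,\frac{\mathbf 1}N+o_P(N^{-1/2}).$$
The second equality uses the estimates for $U_k$ and $\operatorname{diag}P_k$, and the same integral as before. Dividing by $U_j$ completes the proof. $\square$

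### A.4 The central limit theorem

Insert Lemma A.3 into (A.1), using $G_kP_k=0$ and $\operatorname{Tr}P_k^2=N_k$. Uniformly in $k$, with $t=t_k$,
$$N\mathbb E_ka_k^2=\frac2{1-t}+\kappa+o_P(1),\qquad N\mathbb E_ka_kb_k=\kappa t+o_P(1),$$
$$N\mathbb E_kb_k^2=\frac{2t}{1-t}+\kappa t^2+o_P(1).$$
The factor $N/(N_k+1)$ in $\zeta_k$ is $1/(1-t)+o(1)$. Passing from Riemann sums to integrals, we obtain, in probability,
$$\sum\mathbb E_k\zeta_k^2\to\int_0^\rho\Big\{\frac{2(1+t)}{(1-t)^3}+\kappa\Big\}dt=\frac{2\rho}{(1-\rho)^2}+\kappa\rho,$$
$$-\sum\mathbb E_k\zeta_ka_k\to\int_0^\rho\Big\{\frac{2}{(1-t)^2}+\kappa\Big\}dt=\frac{2\rho}{1-\rho}+\kappa\rho.$$

On $\Omega_m$ we have $\theta_k=1-a_k+\theta_ka_k^2$. For any regular array $(\eta_k)$, part 1 of Lemma A.1 gives $\sum|\eta_k|a_k^2\le\max|\eta_k|\sum a_k^2=o_P(1)$. Part 2 then gives
$$\sum\theta_k\eta_k=\sum\eta_k-\sum\mathbb E_k\eta_ka_k+o_P(1).\tag{A.8}$$
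Take logarithms in (A.6). Since $\sum\zeta_k^2=O_P(1)$, (A.8) and part 3 of Lemma A.1 yield
$$N\log\frac{(N_m+1)U_m}{N+1}=\sum\theta_k\zeta_k+O_P(N^{-1})\xrightarrow{d}\mathcal N\Big(\frac{2\rho}{1-\rho}+\kappa\rho,\ \frac{2\rho}{(1-\rho)^2}+\kappa\rho\Big).$$
The left side exceeds $N\log\{(1-t_m)U_m\}$ by
$$N\log\Big(1+\frac1{N_m}\Big)-N\log\Big(1+\frac1N\Big)\to\frac\rho{1-\rho}.$$
Subtracting this and exponentiating gives
$$N\{(1-t_m)U_m-1\}\xrightarrow{d}\mathcal N\Big(\frac{\rho}{1-\rho}+\kappa\rho,\ \frac{2\rho}{(1-\rho)^2}+\kappa\rho\Big).$$
Finally, $\operatorname{Tr}G_m-m/(N-m)=\{(1-t_m)U_m-1\}/(1-t_m)$. This proves Proposition A.1. $\square$

Now let $c<1$ and take $(N,m,\rho)=(n,p,c)$, so that $X=Z_m\Sigma^{1/2}$. With probability tending to one, $X$ has rank $p$. In that case $\Pi=0$, and (1) becomes
$$R_X=R_{X,\beta}=\sigma^2\operatorname{Tr}(Z_m^\top Z_m)^{-1}=\sigma^2\operatorname{Tr}G_m.$$
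Since $m/(N-m)=c_n/(1-c_n)$ and $p=c_nN$, Proposition A.1 gives both CLTs. The coverage statements follow because the limit law is continuous. $\square$

## B Proof of Theorem 4.3

For $c>1$ and $\Sigma=I_p$, take $(N,m,\rho)=(p,n,1/c)$ and $Z_m=X^\top$. Then $\Pi=P_m$ and $V=\sigma^2\operatorname{Tr}G_m$. By Proposition A.1,
$$\mathbb P(\operatorname{rank}X=n)\to1,\qquad p\Big(V-\frac{\sigma^2}{c_n-1}\Big)\xrightarrow{d}\mathcal N(\mu_{c,2},\sigma_{c,2}^2).\tag{B.1}$$
The fluctuations of $V$ are thus negligible at scale $p^{-1/2}$, and it remains to treat the bias.

We have $0\le\tau_p\le1$ and $\sigma_{c,1}^2\ge2(c-1)r^4/c^3>0$. By passing to subsequences we may assume $\tau_p\to\tau$. Put $u=\beta/r$ and $h_k=P_ku$. Then $B=r^2\|h_m\|_2^2$ and $w_k^\top u=h_k^\top z_k$. Moreover $\mathbb E_k(w_k^\top u)^4\le C$, and by Cauchy–Schwarz
$$\mathbb E_k\|w_kw_k^\top u\|_4^2\le\big\{\mathbb E_k(w_k^\top u)^4\ \mathbb E_k\|w_k\|_4^4\big\}^{1/2}\le C\sqrt N.$$
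Lemma A.2 therefore applies, with $\lambda_k=\theta_k$, to the scalars $N(w_k^\top u)^2/(N_kN_{k+1})$. It also applies in $\ell^4$ to the vectors $Nw_kw_k^\top u/(N_kN_{k+1})$. By (A.7), uniformly in $k\le m$,
$$\|h_k\|_2^2=1-t_k+o_P(1),\qquad \|h_k-(1-t_k)u\|_4=o_P(1).\tag{B.2}$$

On $\Omega_m$,
$$\theta_k(h_k^\top z_k)^2-\|h_k\|_2^2=\theta_k\big\{q_k(h_kh_k^\top)-\|h_k\|_2^2a_k\big\}.$$
Evaluating the quadratic form of (A.7) at $u$ thus gives
$$\sqrt N\Big(\frac{\|h_m\|_2^2}{1-t_m}-1\Big)=-\sum\theta_k\eta_k,\qquad \eta_k=\frac{N^{3/2}}{N_kN_{k+1}}\big\{q_k(h_kh_k^\top)-\|h_k\|_2^2a_k\big\}.\tag{B.3}$$
The array $(\eta_k)$ is regular, since $\|h_k\|_2\le1$. By (A.1), both $\mathbb E_ka_k^2$ and $|\mathbb E_k\,q_k(h_kh_k^\top)a_k|$ are at most $C/N$. Hence $\sum\mathbb E_k\eta_ka_k=O(N^{-1/2})$. The same bounds, with (A.1) and (B.2), give
$$N\mathbb E_k\eta_k^2=\frac{2\|h_k\|_2^4+\kappa\|h_k\|_4^4}{(1-t_k)^4}+O(N^{-1})=\frac2{(1-t_k)^2}+\kappa\tau+o_P(1),$$
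uniformly in $k$. By (A.8) and Lemma A.1, the quantity in (B.3) converges to $\mathcal N\big(0,\,2\rho/(1-\rho)+\kappa\tau\rho\big)$.

Multiplying by $r^2(1-t_m)$ and substituting $\rho=1/c$ yields
$$\sqrt p\Big\{B-\Big(1-\frac1{c_n}\Big)r^2\Big\}\xrightarrow{d}\mathcal N\Big(0,\ r^4\Big\{\frac{2(c-1)}{c^2}+\kappa\tau\frac{(c-1)^2}{c^3}\Big\}\Big).$$
Together with (B.1), this proves the CLT. The endpoints of $J_\alpha(\sigma_{c,1})$ are $\bar R_n+p^{-1/2}\{\pm Z_{\alpha/2}\sigma_{c,1}+o(1)\}$, so the coverage statement follows. $\square$

## C Proof of Theorem 4.4

Under (C2), whenever $X$ has rank $n$,
$$\mathbb E[B\mid X]=\frac{r^2}p\operatorname{Tr}\Pi=\Big(1-\frac1{c_n}\Big)r^2.$$
On that event $R_X-\bar R_n=V-\sigma^2/(c_n-1)$. The CLT and the coverage statement now follow from (B.1). $\square$

## D Proof of Theorem 4.5

Condition on a matrix $X$ of rank $n$. Then $\Pi$ is a projection of rank $p-n$. By rotation invariance of $\beta$, the bias $B=\|\Pi\beta\|_2^2$ has the law of $(r^2/p)\chi^2_{p-n}$, which does not depend on $X$. The rank condition holds with probability tending to one, so the classical CLT gives
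$$\sqrt p\Big\{B-\Big(1-\frac1{c_n}\Big)r^2\Big\}\xrightarrow{d}\mathcal N\Big(0,\ 2\Big(1-\frac1c\Big)r^4\Big).$$
By (B.1), $\sqrt p\,\{V-\sigma^2/(c_n-1)\}=o_P(1)$, and adding the two terms proves the CLT. The endpoints of $J_\alpha(\sigma_{c,3})$ are $\bar R_n+p^{-1/2}\{\pm Z_{\alpha/2}\sigma_{c,3}+o(1)\}$, which gives the coverage statement. $\square$
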